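# Minimax Transfer Error Bounds for Support/Query Meta Learning with Hölder Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analysis gives support/query meta learning a generalization bound of order $1/\sqrt n$ in the number $n$ of training episodes, independent of the dimension $d$ and the support size $K$. It assumes, however, that the episodic loss is convex or smooth. We determine what is achievable when assumptions are placed only on the loss used inside each task. We consider linear predictors with convex $\alpha$-Hölder smooth losses, $\alpha<1$, and the problem of learning their initialization. Write $\bar d=\min\{d,n\}$. Firstly, for MAML with $k$ inner steps and $\alpha>0$, the minimax excess transfer error is of order $\sqrt{\bar d^{\,1-\alpha^k}/n}$. In high dimension, every inner step therefore multiplies the exponent of the rate by $\alpha$. For $\alpha=0$, no dimension-free learning is possible. Secondly, for the proximal inner algorithm, the optimal rate that is independent of $d$ and $K$ is $n^{-(1+\alpha)/4-o(1)}$. For $\alpha=0$ we obtain the full rate $\sqrt{\min\{K,\sqrt{\bar d}\}^{1-o(1)}/n}$, which grows with the support size. Its lower bound builds tasks from a locally decodable code. Minimizing the support/query empirical error attains the upper bounds, and the lower bounds apply to every meta algorithm that outputs an initialization.

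## 1 Introduction

Meta learning uses past tasks to choose a learning algorithm for future ones [4]. In the support/query (S/Q) strategy, an inner-task algorithm is run on the support set of an episode and evaluated on its query set. Two standard inner algorithms start from a shared vector $w$. MAML takes a few gradient steps from $w$ [12], and the proximal learner solves a problem regularized towards $w$ [9, 21]. The basic statistical question is how many episodes are needed to find a nearly best $w$.

Chen et al. [7] and Guan, Liu and Lu [13] approach this question by treating an episode as one data point. They obtain bounds of order $1/\sqrt n$ that do not depend on the episode size $m$. The analysis in [13] covers convex losses with Hölder continuous subgradients, motivated by powers of the hinge and absolute losses. That paper describes $1/\sqrt n$ as near optimal and asks whether other stability notions could give sharper rates, such as $1/\sqrt{mn}$.

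The hypotheses of these results concern the episodic loss, which is the composition of the task loss with the inner algorithm. This composition does not inherit convexity or Hölder smoothness from the task loss. The question is therefore left open even for linear predictors with such losses. We answer it as follows, where $\bar d=\min\{d,n\}$.

| Inner algorithm | Minimax excess transfer error | Worst case over $d,K$ |
|---|---|---|
| MAML, $k$ steps, $0<\alpha<1$ | $\sqrt{\bar d^{\,1-\alpha^k}/n}$ | $n^{-\alpha^k/2}$ |
| MAML, $\alpha=0$ | at least $\sqrt{\bar d/n}$ | constant |
| Proximal, $\alpha=0$ | $\sqrt{\min\{K,\sqrt{\bar d}\}/n}$ | $n^{-1/4}$ |
| Proximal, $0<\alpha<1$, $K\ge\bar d^{(1+\alpha)/2}$ | $\sqrt{\bar d^{\,(1-\alpha)/2}/n}$ | $n^{-(1+\alpha)/4}$ |

The MAML rows hold up to constant factors, for all $K$ above a constant. The proximal rows hold up to an arbitrarily small loss in the exponent of the numerator.

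Our contributions are the following. **(1)** We bound the sensitivity of both inner algorithms to their initialization, measured only through predictions on the support set, and derive high probability transfer error bounds. **(2)** We prove a matching lower bound for MAML. In high dimension it needs order $\epsilon^{-2/\alpha^k}$ episodes to reach excess error $\epsilon$. **(3)** We prove that the proximal learner needs $\epsilon^{-4/(1+\alpha)+o(1)}$ episodes in the worst case, and that larger support sets can make the problem harder. **(4)** We conclude that, for these losses, no stability notion can give a dimension-free and $m$-free rate of $1/\sqrt n$ to a meta algorithm that fits its training episodes.

## 2 Related Work

**Algorithmic Stability Theory.** Uniform stability [5] was applied to meta learning by Maurer [19] and to S/Q training in [7, 13]. Fallah et al. [10] analyze MAML under strong convexity and higher-order smoothness, and Wang and Arora [23] use a stability notion involving both levels. For a single task, the instability of gradient steps on nonsmooth and Hölder smooth convex losses is quantified in [3, 17]. Our Theorem 1(3) adapts their argument to a change of initialization. A square-root sensitivity bound for support vector machines under a change of kernel appears in [8].

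**Generalization Bounds for Meta Learning.** For convex tasks, Denevi et al. [9] and Khodak et al. [15] obtain dimension-free guarantees by optimizing convex upper bounds on the transfer error. We compete with the smallest transfer error itself. For least squares the episodic loss is quadratic, and the S/Q split is analyzed in [2]. Lower bounds are known for hierarchical and Gaussian linear models [16, 18], and sample and task complexities for shared representations are studied in [1]. We know of no earlier minimax rate for learning an initialization under Hölder smooth losses.

**Codes and Lower Bounds.** Feldman [11] used codes to show that empirical risk minimization can fail in stochastic convex optimization. Briët, Dvir and Gopi [6] related slow uniform convergence of smooth functions on the cube to locally decodable codes [14]. Theorem 4 rests on a related idea. Its new step is to show that a single convex proximal problem performs the local decoding and amplifies the result.

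## 3 Problem Formulation

An example is a pair $(x,y)$ with $x\in\mathbb R^d$ and $\|x\|\le1$. A predictor $v$ has loss $\ell(\langle v,x\rangle,y)$. Initializations lie in the Euclidean unit ball $\mathcal W$.

**Loss Functions.**

**Definition 1.** *For $\alpha\in[0,1)$, the class $\mathcal L_\alpha$ consists of the nonnegative losses such that, for every $y$, the function $\ell(\cdot,y)$ is convex and $1$-Lipschitz, $\ell(0,y)\le3$, and*

$$|g-g'|\le|t-t'|^\alpha\qquad\text{for all }g\in\partial\ell(t,y),\ g'\in\partial\ell(t',y).$$

*For $\alpha=0$ the right side is read as $1$.*

Only predictions in $[-2,2]$ will occur. On this range, the class contains constant multiples of the $(1+\alpha)$-th powers of the hinge and absolute losses with bounded labels. All our lower bounds use one member of the class, a power hinge loss with offset $y\in[-3,3]$:

$$\ell_\alpha(t,y)=\psi(t-y),\qquad \psi(r)=\int_0^{\max\{r,0\}}\min\{u,1\}^\alpha\,du. \tag{1}$$

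For $\alpha=0$ this is $(t-y)_+$. With label $y=-3$, it is affine with slope one on $[-2,2]$.

**Inner-Task Algorithms.** Let $\hat L(v,S)$ be the average loss of $v$ on a sample $S$.

*MAML* has $k$ steps and a step size $\eta\le1/k$. It starts from $v_0=w$ and returns $A_w(S)=v_k$, where

$$v_{t+1}=v_t-\frac{\eta}{|S|}\sum_{(x,y)\in S}\ell'(\langle v_t,x\rangle,y)\,x$$

and $\ell'$ is the subgradient of least absolute value.

The *proximal learner* has a parameter $\eta\le1$ and returns

$$A_w(S)=\arg\min_v\ \hat L(v,S)+\frac1{2\eta}\|v-w\|^2.$$

In both cases $\|A_w(S)-w\|\le1$.

**Meta Learning.** An environment $\tau$ is a distribution over data distributions. An episode is generated by drawing $D\sim\tau$, a support set $S^{tr}\sim D^K$ and a query set $S^{ts}\sim D^q$. Thus $m=K+q$. The episodic loss, the transfer error and the empirical error on $n$ independent episodes $\mathbf S=\{S_i\}_{i=1}^n$ are

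$$\hat R(w,S)=\hat L(A_w(S^{tr}),S^{ts}),\qquad er(w,\tau)=\mathbb E\hat R(w,S),\qquad \hat{er}(w,\mathbf S)=\frac1n\sum_{i=1}^n\hat R(w,S_i).$$

A meta algorithm $\mathbf A$ is any randomized map from $\mathbf S$ to $\mathcal W$. For a given loss and inner algorithm, the *minimax excess transfer error* is

$$\mathcal E=\inf_{\mathbf A}\sup_\tau\Big[\mathbb E\,er(\mathbf A(\mathbf S),\tau)-\inf_{w\in\mathcal W}er(w,\tau)\Big].$$

Unless stated otherwise, $c$ and $C$ are positive constants that may depend on $\alpha,k,\eta$. They never depend on $n,d,K,q$.

## 4 Sensitivity Bounds for Inner-Task Algorithms

For a sample $S$, define the seminorm $\|v\|_S^2=|S|^{-1}\sum_{(x,y)\in S}\langle v,x\rangle^2$. The unit ball has dimension-free covering numbers in this seminorm. We therefore use it to measure how the *adaptation* $A_w(S)-w$ depends on $w$.

**Theorem 1.** *Let $\ell\in\mathcal L_\alpha$ and $w,w'\in\mathcal W$. Put $\epsilon=\|w-w'\|_S$ and*

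$$\Gamma=\big\|(A_w(S)-w)-(A_{w'}(S)-w')\big\|.$$

***(1)*** *For MAML with $\alpha>0$, $\Gamma\le5^k\epsilon^{\alpha^k}$.*

***(2)*** *For the proximal learner, $\Gamma\le\sqrt\eta\,\epsilon^{(1+\alpha)/2}$.*

***(3)*** *For MAML with any $\alpha\in[0,1)$, $\Gamma\le2\epsilon^{(1+\alpha)/2}+\sqrt k\,\eta^{1/(1-\alpha)}$.*

**Remark 1.** The proximal map is nonexpansive in the Euclidean norm, but it is only Hölder continuous in the sense of part (2). Many small changes in support predictions can add up to a much larger change in one query prediction. The next section shows that the exponents $\alpha^k$ and $(1+\alpha)/2$ determine the statistical difficulty of the two problems.

## 5 Minimax Transfer Error Bounds for Meta Learning

### 5.1 High Probability Upper Bounds

**Theorem 2.** *Let $\ell\in\mathcal L_\alpha$. For every environment and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

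$$\sup_{w\in\mathcal W}|er(w,\tau)-\hat{er}(w,\mathbf S)|\le C\Big(B+\sqrt{\frac{\ln(2/\delta)}n}\Big),$$

*where $B$ may be chosen as follows.*

***(1)*** *For MAML with $\alpha>0$, $B=\sqrt{\bar d^{\,1-\alpha^k}/n}$.*

***(2)*** *For the proximal learner, $B=\sqrt{\min\{K,\bar d^{\,(1-\alpha)/2}\}/n}$.*

***(3)*** *For MAML with any $\alpha\in[0,1)$, $B=n^{-(1+\alpha)/4}+\sqrt k\,\eta^{1/(1-\alpha)}$.*

*In (2) and (3), $C$ depends only on $\alpha$. In every case, minimizing $\hat{er}$ to accuracy $B$ gives expected excess transfer error at most $CB$.*

**Remark 2.** The second term in (3) has the form of the SGD instability term in [17] and [13, Theorem C.2]. Here it comes from the inner loop. With $\eta=1/k$ and $k\ge n^{(1-\alpha)/2}$, it is dominated by the first term. Many small inner steps therefore recover the worst-case rate of the proximal learner.

### 5.2 Lower Bound for MAML

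**Theorem 3.** *Fix $\alpha\in[0,1)$, $k\ge1$ and $0<\eta\le1/k$. There are $K_0$ and $c>0$ such that, for MAML with the loss (1), all $K\ge K_0$ and all $n,d,q\ge1$,*

$$\mathcal E\ge c\sqrt{\bar d^{\,1-\alpha^k}/n}.$$

For $\alpha>0$ this matches Theorem 2(1). For $\alpha=0$ and $d\ge n$, the excess error is bounded below by a constant.

**Remark 3.** Near the minimum of $|z|^{1+\alpha}$, a gradient step of fixed size overshoots and sends a point at distance $z$ to distance about $z^\alpha$. After $k$ steps, an initial coordinate of size $\bar d^{-1/2}$ has an effect of size $\bar d^{-\alpha^k/2}$. The unit ball has room for $\bar d$ such coordinates, and the meta algorithm must learn the right sign for each.

### 5.3 Lower Bound for the Proximal Learner

**Theorem 4.** *Fix $\alpha\in[0,1)$, $\eta\in(0,1]$ and $\kappa\in(0,1)$. There is $c>0$ such that, for the proximal learner with the loss (1) and all $n,d,K,q\ge1$,*

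$$\mathcal E\ge c\sqrt{V^{1-\kappa}/n},\qquad V=\min\big\{K^{\frac{1-\alpha}{1+\alpha}},\ \bar d^{\frac{1-\alpha}2}\big\}.$$

Up to $\kappa$, this matches Theorem 2(2) for all $K$ when $\alpha=0$, and for all $\alpha$ when $K\ge\bar d^{(1+\alpha)/2}$.

**Remark 4.** For $\alpha=0$ and $K\le\sqrt{\bar d}$, the rate is essentially $\sqrt{K/n}$. A larger support set lets the inner algorithm respond to finer features of its initialization, and these features take more episodes to learn. This statement concerns the excess over the best initialization. The transfer error of that initialization may itself fall with $K$.

**Remark 5.** The proximal learner does not overshoot, so the construction is different from that of Theorem 3. A task contains $J$ orthogonal examples whose effects add up in the direction of one further example, which amplifies them by $\sqrt J$. To be useful, all $J$ effects must carry the same hidden bit. Thus $w$ must store nearly $\bar d$ bits, each readable from $J$ disjoint small sets of coordinates. Reed–Muller codes provide this structure.

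### 5.4 Consequences for Stability Analysis

**Corollary 1.** *In the setting of Theorem 3 or 4, let $b$ be the stated lower bound. For every meta algorithm there is an environment in which $\hat w=\mathbf A(\mathbf S)$ satisfies*

$$\mathbb E\big[er(\hat w,\tau)-\hat{er}(\hat w,\mathbf S)\big]+\mathbb E\Big[\hat{er}(\hat w,\mathbf S)-\inf_{w\in\mathcal W}\hat{er}(w,\mathbf S)\Big]\ge b.$$

*In particular, an algorithm with uniform stability $\gamma$ under replacement of one episode and with optimization error at most $\epsilon_{\rm opt}$ has $\gamma+\epsilon_{\rm opt}\ge b$.*

**Remark 6.** The corollary concerns the generalization gap itself, so it limits every stability notion. It is consistent with [7, 13], whose hypotheses on the episodic loss fail here. It also shows that the dimension-free guarantees for convex surrogates in [9, 15] cannot be upgraded to a $1/\sqrt n$ bound on the excess transfer error. Extra query examples do not help, since both lower bounds remain valid when the meta algorithm is given each training task's distribution exactly.

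## 6 Conclusion and Future Work

With Hölder smooth task losses, the number of episodes needed to learn an initialization depends on how the inner problem is solved. The worst-case rate is $n^{-\alpha^k/2}$ for $k$ gradient steps of fixed size, and $n^{-(1+\alpha)/4-o(1)}$ for the proximal learner.

Several questions remain open. Our proximal bounds differ by the exponent $\kappa$, and they differ polynomially when $\alpha>0$ and $K$ is well below $\bar d^{(1+\alpha)/2}$. The upper bounds require minimizing a nonconvex empirical objective and are not computationally efficient. The lower bounds do not cover meta algorithms that leave $\mathcal W$ or replace the inner algorithm.

# APPENDIX

We write $\operatorname{avg}_j$ for an average over the index $j$.

## A Proof of the Sensitivity Bounds

**Proof of Theorem 1.** Let $S=\{(x_j,y_j)\}$ and $a_j=\langle x_j,w-w'\rangle$. Consider two predictors $w+u$ and $w'+u'$. Their predictions on example $j$ differ by $t_j=a_j+\langle x_j,u-u'\rangle$. Let $h_j$ be the difference of the corresponding subgradients. Definition 1 gives $h_jt_j\ge0$ and $|h_j|\le|t_j|^\alpha$. Consequently,

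$$-h_j\langle x_j,u-u'\rangle\le|h_j|(|a_j|-|t_j|),\qquad |h_j|(r-|t_j|)\le r^{1+\alpha}\quad\text{for all }r\ge0. \tag{2}$$

The second inequality holds because its left side is positive only if $|t_j|<r$. Jensen's inequality gives $\operatorname{avg}_j|a_j|^{1+\alpha}\le\epsilon^{1+\alpha}$.

**(1)** Let $\Gamma_t$ be the distance between the two adaptations after $t$ steps. Then $\Gamma_0=0$, and

$$\Gamma_{t+1}\le\Gamma_t+\eta\operatorname{avg}_j|h_j|\le\Gamma_t+\eta(\epsilon+\Gamma_t)^\alpha.$$

Since $\epsilon+\Gamma_t\le4$, we get $\epsilon+\Gamma_{t+1}\le5(\epsilon+\Gamma_t)^\alpha$. Iterating proves the claim.

**(2)** Let $u,u'$ be the two adaptations, and use the subgradients from the optimality conditions. These conditions give $u-u'=-\eta\operatorname{avg}_jh_jx_j$. By (2),

$$\Gamma^2=-\eta\operatorname{avg}_jh_j\langle x_j,u-u'\rangle\le\eta\epsilon^{1+\alpha}.$$

**(3)** Expand one gradient step, and use (2) and $\|\operatorname{avg}_jh_jx_j\|^2\le\operatorname{avg}_jh_j^2$:

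$$\Gamma_{t+1}^2-\Gamma_t^2\le\operatorname{avg}_j\Big[\eta|h_j|(2|a_j|-|t_j|)+\eta|h_j|(\eta|h_j|-|t_j|)\Big].$$

The first summand is at most $4\eta|a_j|^{1+\alpha}$. The second is positive only if $|t_j|<\eta|h_j|$. In that case $|h_j|\le\eta^{\alpha/(1-\alpha)}$, so the summand is at most $\eta^{2/(1-\alpha)}$. Summing over $t$ and using $k\eta\le1$ gives $\Gamma^2\le4\epsilon^{1+\alpha}+k\eta^{2/(1-\alpha)}$. □

## B Proof of the Upper Bounds

We use two standard inequalities. Below, $G$ is a standard Gaussian vector and $\varepsilon_i,\varepsilon_{ij}$ are independent uniform signs.

**Lemma B.1** (Sudakov; see [22, Section 7.4]). *A bounded set $T\subset\mathbb R^d$ has a Euclidean $r$-net $\mathcal N\subset T$ with $r\sqrt{\ln|\mathcal N|}\le C\,\mathbb E\sup_{t\in T}\langle G,t\rangle$, where $C$ is absolute.*

**Lemma B.2** ([20]). *If $\phi_i:\mathbb R^p\to\mathbb R$ are $1$-Lipschitz and $F_i:\mathcal W\to\mathbb R^p$ are continuous, then*

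$$\mathbb E\sup_w\sum_i\varepsilon_i\phi_i(F_i(w))\le\sqrt2\,\mathbb E\sup_w\sum_{i,j}\varepsilon_{ij}F_i(w)_j.$$

**Proof of Theorem 2.** Episodic losses lie in $[0,5]$. By symmetrization and McDiarmid's inequality, it suffices to prove, for every fixed $\mathbf S$, that

$$\mathfrak R:=\mathbb E_\varepsilon\sup_{w\in\mathcal W}\operatorname{avg}_i\varepsilon_i\hat R(w,S_i)\le CB.$$

Define a positive semidefinite matrix $\Sigma$, of trace at most one, by

$$\|v\|_\Sigma^2=v^\top\Sigma v=\tfrac12\operatorname{avg}_i\big(\|v\|_{S_i^{tr}}^2+\|v\|_{S_i^{ts}}^2\big).$$

Set $\beta=\alpha^k$ in case (1) and $\beta=(1+\alpha)/2$ otherwise, so that $0<\beta<1$. Set $\omega=\sqrt k\,\eta^{1/(1-\alpha)}\le1$ in case (3) and $\omega=0$ otherwise.

The loss is Lipschitz, so $|\hat R(w,S)-\hat R(w',S)|\le\|w-w'\|_{S^{ts}}+\Gamma$, with $\Gamma$ computed on $S^{tr}$. Theorem 1 and Jensen's inequality give

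$$\Big(\operatorname{avg}_i|\hat R(w,S_i)-\hat R(w',S_i)|^2\Big)^{1/2}\le C\big(\|w-w'\|_\Sigma^\beta+\omega\big). \tag{3}$$

Let $\mathcal N_j$ be a smallest $2^{-j}$-net of $\mathcal W$ in $\|\cdot\|_\Sigma$, with $\mathcal N_0=\{0\}$. Since $\mathbb E\|\Sigma^{1/2}G\|\le1$, Lemma B.1 gives

$$\ln|\mathcal N_j|\le C4^j. \tag{4}$$

When $4^j\ge d$, first cover at radius $d^{-1/2}$ by Lemma B.1, and then subdivide each ball by the volume bound. This gives

$$\ln|\mathcal N_j|\le Cd\big(1+\ln(4^j/d)\big). \tag{5}$$

Let $L\ge0$ be an integer with $2^{-L\beta}\ge\omega$. Approximate each $w$ successively in $\mathcal N_0,\dots,\mathcal N_L$. At level $j$ there are at most $|\mathcal N_j|^2$ links, and each has length at most $C2^{-j\beta}$ in the metric of (3). The maximal inequality for finitely many Rademacher sums yields

$$\mathfrak R\le C2^{-L\beta}+\frac C{\sqrt n}\sum_{j=1}^L2^{-j\beta}\sqrt{\ln|\mathcal N_j|}. \tag{6}$$

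First take the largest $L$ with $2^{-L\beta}\ge\max\{\omega,n^{-\beta/2}\}$. Then $2^L\le\sqrt n$, and (4) and (6) give $\mathfrak R\le C(n^{-\beta/2}+\omega)$. This proves case (3), and the bounds involving $\bar d$ when $d\ge n$.

If $d<n$ and $\omega=0$, let $L\to\infty$ in (6). By (4), the terms with $4^j<d$ sum to at most $Cd^{(1-\beta)/2}$. By (5), so do the remaining terms. Hence $\mathfrak R\le C\sqrt{d^{1-\beta}/n}$.

It remains to prove the bound $C\sqrt{K/n}$ for the proximal learner. By subadditivity of the supremum, we may assume $q=1$. Then $\hat R(w,S_i)$ depends only on the projection of $w$ onto the span of the $K+1$ inputs of the episode. It is $1$-Lipschitz because the proximal map is nonexpansive. Apply Lemma B.2 with $F_i(w)$ equal to the coordinates of that projection in an orthonormal basis. This gives $\mathfrak R\le\sqrt{2(K+1)/n}$.

The excess error bound follows by applying the uniform bound at the empirical minimizer and at a comparator. □

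## C Proof of the Lower Bounds

### C.1 A Reduction to Hidden Signs

The following lemma is a version of Assouad's method.

**Lemma C.1.** *Let $N\le n$, and let $\tau_{i,s}$ be environments indexed by $i\in[N]$ and $s\in\{\pm1\}$. Write $er(w,\tau_{i,s})=E_i(w)+sH_i(w)$ and $E=\operatorname{avg}_iE_i$. Suppose that, for some $\epsilon,\Lambda>0$:*

***(a)*** *for all $w\in\mathcal W$ and $\sigma\in\{\pm1\}^N$, there is $w'\in\mathcal W$ with $E(w')\le E(w)$ and $\operatorname{avg}_i\sigma_iH_i(w')\le-\epsilon$;*

***(b)*** *$\operatorname{avg}_iH_i(w)^2\le\Lambda^2$ for all $w\in\mathcal W$.*

*Then every meta algorithm has expected excess transfer error at least $\frac{\epsilon^2}{8\Lambda}\sqrt{N/n}$ in some environment.*

**Proof.** The hypotheses imply $\epsilon\le\Lambda$, so $\nu=\frac\epsilon{4\Lambda}\sqrt{N/n}\le1$. The environment $\tau_\sigma$ draws $i$ uniformly, then a sign $s$ with mean $\nu\sigma_i$, and then a task from $\tau_{i,s}$. Its transfer error is $E(w)+\nu\operatorname{avg}_i\sigma_iH_i(w)$. By (a), the excess error of any $w$ is at least

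$$\nu\big(\epsilon+\operatorname{avg}_i\sigma_iH_i(w)\big).$$

Draw $\sigma$ uniformly. Let $Z$ list the $n$ pairs $(i,s)$ used for the training episodes, and put $m_i=\mathbb E[\sigma_i\mid Z]$. Given $Z$, the tasks, the episodes and the output $\hat w$ are independent of $\sigma$.

Given $\sigma$, the law of one pair has Kullback–Leibler divergence at most $\nu^2$ from the uniform law. Pinsker's inequality and the independence of the $\sigma_i$ therefore give

$$\sum_i\mathbb Em_i^2\le2\sum_iI(\sigma_i;Z)\le2I(\sigma;Z)\le2n\nu^2.$$

By (b) and Cauchy–Schwarz,

$$\mathbb E\operatorname{avg}_i\sigma_iH_i(\hat w)=\mathbb E\operatorname{avg}_im_iH_i(\hat w)\ge-\Lambda\nu\sqrt{2n/N}\ge-\epsilon/2.$$

The expected excess error, averaged over $\sigma$, is thus at least $\nu\epsilon/2$. □

As a first application, take $N=1$ and the tasks concentrated on the example $(se_1,-3)$. For either inner algorithm, $E$ is constant and $H_1(w)=w_1$. Therefore

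$$\mathcal E\ge\frac1{8\sqrt n}. \tag{7}$$

### C.2 Proof of Theorem 3

Put $\beta=\alpha^k$. In this subsection $0^0=0$. By (7), we may assume that $\bar d$ exceeds a large constant. Let $N=\lfloor\bar d/2\rfloor$ and $\theta=N^{-1/2}$.

**The tasks.** For $(i,s)$, put $e=se_{2i-1}$ and $g=e_{2i}$. The environment $\tau_{i,s}$ consists of one task, with four possible examples:

| $j$ | Input | Label | Probability $\pi_j$ |
|---|---|---|---|
| 1 | $e$ | $0$ | $1/64$ |
| 2 | $-e$ | $0$ | $\pi_2$ |
| 3 | $-g$ | $-3$ | $1/2$ |
| 4 | $(e+g)/\sqrt2$ | $\eta(k-\frac12)/(2\sqrt2)$ | $31/64-\pi_2$ |

If $\alpha=0$, set $\pi_2=0$. Otherwise $\pi_2\in(0,\eta/100]$ is a constant chosen below. Examples 1 and 2 produce the overshoot. Example 3 moves the iterate steadily along $g$, so that example 4 becomes active only after the last step.

There is one function $R$ such that $er(w,\tau_{i,s})=R(sw_{2i-1},w_{2i})$ for all $i,s$. Let $\hat\pi_j$ be the frequencies in the support set. Call the support *good* if $|\hat\pi_j-\pi_j|\le\pi_j/(16k)$ for $j=1,2,3$. The probability $p_K$ that it is not good tends to zero as $K\to\infty$. We assume $p_K\le1/2$.

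**The scalar dynamics.** Fix a good support and put $\lambda_j=\eta\hat\pi_j$. Define $z_t=z_t(a)$ by

$$z_0=a,\qquad z_{t+1}=z_t-\lambda_1\psi'(z_t)+\lambda_2\psi'(-z_t),$$

where $\psi'(0)=0$. We claim that there are a constant $r_0\in(0,\eta/32]$ and a sign $s_0$, neither depending on the support, with the following property. For $0<a\le r_0$, we have $|z_t(\pm a)|\le\eta/32$ for $t\le k$, and

$$ca^\beta\le-z_k(s_0a)\le Ca^\beta,\qquad -a\le z_k(-s_0a)\le\frac\eta{200}|z_k(s_0a)|. \tag{8}$$

For $\alpha=0$, take $s_0=1$ and $r_0=\eta/200$. Then $z_t(a)=a-\lambda_1$ and $z_t(-a)=-a$ for $t\ge1$, which proves the claim.

For $\alpha>0$, take $s_0=(-1)^{k-1}$. Given $\pi_2$, choose $r_0$ so small that each of the first $k$ steps stays within $\eta/32$ of zero, reverses the sign, and satisfies

$$\tfrac12\lambda|z_t|^\alpha\le|z_{t+1}|\le\lambda|z_t|^\alpha.$$

Here $\lambda=\lambda_1$ if $z_t>0$, and $\lambda=\lambda_2$ if $z_t<0$. Iterating gives the first part of (8). It also gives

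$$0<\frac{z_k(-s_0a)}{|z_k(s_0a)|}\le2^k\Big(\frac{\lambda_2}{\lambda_1}\Big)^{\sum_{j<k}(-\alpha)^j}\le2^k\Big(\frac{\lambda_2}{\lambda_1}\Big)^{1-\alpha}.$$

A sufficiently small $\pi_2$ now gives the second part of (8).

**The transfer error.** Start MAML from coordinates $(a,b)$ in the basis $(e,g)$, and let $r=\sqrt{a^2+b^2}$. Suppose that $r\le r_0$ and the support is good.

At a point $(z,b+t\lambda_3)$ with $|z|\le\eta/32$ and $t\le k$, the residual of example 4 (prediction minus label), multiplied by $\sqrt2$, is within $3\eta/32$ of $\eta(t-k+\frac12)/2$. The residual is thus negative for $t<k$ and at least $\eta/10$ for $t=k$. By induction, example 4 contributes no gradient, and the iterates are $(z_t(a),b+t\lambda_3)$.

Let $\Phi_b(z)$ be the expected query loss at $(z,b+k\lambda_3)$. On $|z|\le\eta/32$, its slope is at most $1$ and at least

$$\frac{\pi_4\,\eta}{10\sqrt2}-\pi_2\ge\frac\eta{100}.$$

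Also $|\Phi_b(0)-\Phi_0(0)|\le|b|$. Write $z^\pm=z_k(\pm s_0|a|)$. Then (8) gives

$$-C|a|^\beta-Cr\le\Phi_b(z^+)+\Phi_b(z^-)-2\Phi_0(0)\le-c|a|^\beta+Cr,$$

$$\Phi_b(z^-)-\Phi_b(z^+)\ge c|a|^\beta-Cr.$$

For an arbitrary support, moving the initialization from $(0,0)$ to $(a,b)$ changes the query loss by at most $Cr^\beta$. This follows from Theorem 1(1) if $\alpha>0$, and from boundedness if $\alpha=0$.

Define

$$U(a,b)=\tfrac12[R(a,b)+R(-a,b)]-R(0,0),\qquad H(a,b)=\tfrac12[R(a,b)-R(-a,b)].$$

Averaging over the support, and writing $\xi=C(p_Kr^\beta+r)$, we obtain

$$-C|a|^\beta-\xi\le U(a,b)\le-c|a|^\beta+\xi,\qquad c|a|^\beta-\xi\le|H(a,b)|\le Cr^\beta. \tag{9}$$

After enlarging $C$, these inequalities also hold for $r_0<r\le1$, since all terms are bounded.

**Applying Lemma C.1.** We have $E(w)=R(0,0)+\operatorname{avg}_iU(w_{2i-1},w_{2i})$ and $H_i(w)=H(w_{2i-1},w_{2i})$. For $w\in\mathcal W$, the block norms satisfy $\operatorname{avg}_ir_i^2\le\theta^2$. By Jensen's inequality, condition (b) holds with $\Lambda=C\theta^\beta$.

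The average of $\xi$ over blocks is at most $C(p_K+\theta^{1-\beta})\theta^\beta$. For large $K_0$ and $\bar d$, this is an arbitrarily small multiple of $\theta^\beta$.

Let $w^\circ$ have all blocks equal to $(\theta,0)$. By (9), $E(w^\circ)\le R(0,0)-c\theta^\beta$. Given $w$, let $\tilde w$ be whichever of $w$ and $w^\circ$ has the smaller value of $E$. The lower bound on $U$ forces $\operatorname{avg}_i|\tilde w_{2i-1}|^\beta\ge c\theta^\beta$. The lower bound on $|H|$ then gives $\operatorname{avg}_i|H_i(\tilde w)|\ge c\theta^\beta$.

Changing the sign of coordinate $2i-1$ preserves $E$ and negates only $H_i$. Hence (a) holds with $\epsilon=c\theta^\beta$, and

$$\mathcal E\ge c\theta^\beta\sqrt{N/n}=c\sqrt{N^{1-\beta}/n}.\qquad\square$$

### C.3 Proof of Theorem 4

We first record the standard local decoding property of Reed–Muller codes.

**Lemma C.2.** *Let $Q\ge4$ be a power of two and let $\mu\ge2$. There is a set $I\subset\mathbb F_Q^\mu$ with $|I|\ge(Q-1)^\mu/\mu!$ such that every vector in $\{\pm1\}^I$ extends to a vector $\mathbf c\in\{\pm1\}^{\mathbb F_Q^\mu}$ with*

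$$\prod_{l\in L\setminus\{i\}}\mathbf c_l=\mathbf c_i\qquad\text{for every affine line }L\text{ and every }i\in L. \tag{10}$$

**Proof.** Polynomials of total degree at most $Q-2$ form a space of functions on $\mathbb F_Q^\mu$ of dimension $\binom{Q-2+\mu}{\mu}\ge(Q-1)^\mu/\mu!$. Choose $I$ so that evaluation on $I$ is a bijection from this space to $\mathbb F_Q^I$.

Each such polynomial $P$ sums to zero on every line, because $\sum_{t\in\mathbb F_Q}t^j=0$ for $0\le j\le Q-2$. Take $\mathbf c_l=(-1)^{\operatorname{Tr}P(l)}$, where $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ is the trace, which is additive and onto. □

**Parameters.** Fix an integer $\mu\ge14/(1-\alpha)$, to be chosen large at the end. Constants may now depend on $\mu$. Let

$$d_*=\min\{d,\ n,\ K^{2/(1+\alpha)}\},$$

so that $V=d_*^{(1-\alpha)/2}$. Let $Q$ be the largest power of two with $Q^{\mu+42}\le d_*$. By (7), we may assume that $Q$ exceeds a large constant.

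We use $d_0=Q^\mu$ coordinates, indexed by $\mathbb F_Q^\mu$. The other coordinates affect no loss and are ignored. Put

$$\theta=d_0^{-1/2},\qquad J=\lfloor\theta^{\alpha-1}Q^{-7}\rfloor,\qquad M=\sqrt J\,\theta.$$

Then $1\le J\le\sqrt{d_0}$ and $K\ge\theta^{-1-\alpha}Q^{21}$.

**Tasks built from orthonormal vectors.** Given orthonormal $x_1,\dots,x_J$ and an offset $y$ with $|y|\le1$, put $x_0=J^{-1/2}\sum_jx_j$. The associated task draws $(x_0,-3)$ with probability $1/2$, and draws each $(x_j,\ y-\eta/(2\sqrt J))$ with probability $1/(2J)$.

**Lemma C.3.** *There is a function $\rho$, independent of the $x_j$ and of $y$, such that the transfer error of $w\in\mathcal W$ on this task is*

$$C_y+\operatorname{avg}_j\rho(\langle x_j,w\rangle-y),$$

*where $C_y$ depends on neither $w$ nor the $x_j$. Let $\rho_0(r)=\frac{\sqrt J}2\min\{r,0\}$. For every random variable $r$ with $\mathbb Er^2\le10\theta^2$,*

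$$\mathbb E|\rho(r)-\rho_0(r)|\le CMQ^{-7}. \tag{11}$$

**Proof.** Let $\hat\pi_0,\dots,\hat\pi_J$ be the support frequencies, and put $\xi=\eta(\frac12-\hat\pi_0)/\sqrt J$. Replace the loss of $(x_0,-3)$ by its affine extension. This does not change the proximal solution, because both objectives have their minimizers in the ball of radius two, where they agree.

The problem now separates over the directions $x_j$. Write $r_j=\langle x_j,w\rangle-y$. Completing the square shows that the residual of example $j$ after adaptation is

$$p_j=\arg\min_p\ \eta\hat\pi_j\psi(p)+\tfrac12(p-r_j-\xi)^2.$$

Up to a constant $C_y$, the expected query loss given the support is $\operatorname{avg}_j\big[\frac{\sqrt J}2p_j+\frac12\psi(p_j)\big]$. The pairs $(\hat\pi_j,\xi)$ are identically distributed. The first claim therefore holds with

$$\rho(r)=\mathbb E\Big[\tfrac{\sqrt J}2\,p+\tfrac12\psi(p)\Big],$$

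where $p$ is the value of $p_1$ when $r_1=r$.

Put $\lambda=\eta\hat\pi_1\le1$. We have $p=\min\{r+\xi,0\}+p_+$ and $\psi(p)\le p_+\le|r+\xi|$. Hence

$$|\rho(r)-\rho_0(r)|\le\sqrt J\,\mathbb E(|\xi|+p_+).$$

If $0<p\le1$, the optimality condition gives $\lambda p^\alpha\le r+\xi$, and so $\lambda p\le|r+\xi|^{2-\alpha}$. The last inequality also holds if $p>1$, since then $r+\xi\ge p>1$.

Next, $\mathbb E\xi^2\le1/(KJ)\le\theta^2$. By Chebyshev's inequality, $\lambda\ge\eta/(4J)$ except with probability at most $8J/K$. Take $r$ independent of the support. Using Jensen's inequality when $\lambda\ge\eta/(4J)$, and Cauchy–Schwarz otherwise, gives

$$\mathbb Ep_+\le CJ\theta^{2-\alpha}+C\theta\sqrt{J/K}.$$

Therefore

$$\mathbb E|\rho(r)-\rho_0(r)|\le CM\Big(\frac1{\theta\sqrt{KJ}}+J\theta^{1-\alpha}+\sqrt{J/K}\Big)\le CMQ^{-7}.\qquad\square$$

We use two kinds of such tasks. Write $|w|$ for the vector of absolute values, $\mathbf 1$ for the all-ones vector, and $\Delta(w)=\big\||w|-\theta\mathbf 1\big\|$.

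**Tasks that equalize magnitudes.** Take $y=0$, and let the $x_j$ be $J$ distinct random coordinate vectors with independent uniform signs. Up to a constant, the transfer error is $F(w)=\mathbb E\rho(\pm w_l)$, with a uniform sign and a uniform coordinate $l$. It depends only on $|w|$.

Replacing $\rho$ by $\rho_0$ turns $F(w)$ into $-\frac M4\theta\|w\|_1$. On $\mathcal W$ we have $\Delta(w)^2\le2(1-\theta\|w\|_1)$. Thus (11) gives

$$F(w)-F(\theta\mathbf 1)\ge\tfrac18M\Delta(w)^2-CMQ^{-7}. \tag{12}$$

**Tasks that decode a sign.** Fix $i\in I$ and $s\in\{\pm1\}$. After deleting $i$, the lines through $i$ partition the remaining coordinates into $(d_0-1)/(Q-1)\ge J$ sets of size $Q-1$. Choose $J$ distinct sets at random. For each chosen set $T$, form

$$x=\frac1{\sqrt{Q-1}}\sum_{l\in T}\zeta_le_l,$$

where the signs $\zeta$ are uniform subject to $\chi(\zeta):=\prod_l\zeta_l=s$. These $J$ vectors are orthonormal. Use the offset $y=t_0\theta/\sqrt{Q-1}$, with $t_0\in\{-1,1,3\}$ chosen below.

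From now on, let $\mathbb E$ average over a uniform set $T$ and *unconditioned* uniform signs. Conditioning on $\chi=s$ multiplies the density by $1+s\chi$. Up to a constant, the transfer error is therefore $F_i(w)+sG_i(w)$, where

$$F_i(w)=\mathbb E\,\rho(\langle x,w\rangle-y),\qquad G_i(w)=\mathbb E\,\chi(\zeta)\rho(\langle x,w\rangle-y).$$

The function $F_i$ depends only on $|w|$. For $\mathbf c$ as in Lemma C.2, substituting $\zeta_l\mapsto\mathbf c_l\zeta_l$ and using (10) gives the exact identity

$$G_i(\mathbf c\odot w)=\mathbf c_i\,G_i(w), \tag{13}$$

where $\odot$ is the coordinatewise product.

For every $v$ we have $\mathbb E\langle x,v\rangle^2\le2\theta^2\|v\|^2$. Hence (11) applies on $\mathcal W$, and the versions of $F_i$ and $G_i$ with $\rho_0$ in place of $\rho$ are $M$-Lipschitz. In particular,

$$|G_i(w)|\le CM,\qquad F_i(w)-F_i(\theta\mathbf 1)\ge-M\Delta(w)-CMQ^{-7}. \tag{14}$$

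To choose $t_0$, let $X=\sum_l\zeta_l$ and $g(t)=\mathbb E\,\chi(\zeta)\min\{X-t,0\}$. The sum $X$ is odd, and $\chi$ is constant on $\{X=1\}$. Therefore

$$|g(-1)-2g(1)+g(3)|=2\,\mathbb P(X=1)\ge2/Q,$$

because $1$ is a most likely one of the $Q$ possible values of $X$. Choose $t_0$ with $|g(t_0)|\ge1/(2Q)$. With $\rho_0$ in place of $\rho$, the value of $G_i$ at $\theta\mathbf 1$ is $Mg(t_0)/(2\sqrt{Q-1})$. It follows that

$$\big|G_i(|w|)\big|\ge M\Big(\frac1{4Q^2}-\Delta(w)-CQ^{-7}\Big). \tag{15}$$

**Applying Lemma C.1.** Let $\tau_{i,s}$ draw a decoding task with probability $Q^{-4}$ and an equalizing task otherwise. Then $N=|I|\le d_0\le n$. Up to an additive constant in $E$,

$$E=(1-Q^{-4})F+Q^{-4}\operatorname{avg}_iF_i,\qquad H_i=Q^{-4}G_i.$$

By (14), condition (b) holds with $\Lambda=CMQ^{-4}$.

To verify (a), fix $w$ and $\sigma$. If $\Delta(w)>Q^{-3}$, then (12) and (14) give

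$$E(w)-E(\theta\mathbf 1)\ge M\Delta(w)^2\Big(\frac1{16}-\frac CQ\Big)\ge0.$$

In this case we may replace $w$ by $\theta\mathbf 1$. So assume $\Delta(w)\le Q^{-3}$. By (15), $\big|G_i(|w|)\big|\ge M/(8Q^2)$ for every $i$.

Use Lemma C.2 to choose $\mathbf c$ with $\mathbf c_i=-\sigma_i\operatorname{sign}G_i(|w|)$ on $I$, and put $w'=\mathbf c\odot|w|\in\mathcal W$. Then $E(w')=E(w)$, and (13) gives $\sigma_iH_i(w')\le-M/(8Q^6)$ for every $i$. Thus (a) holds with $\epsilon=M/(8Q^6)$.

Since $N\ge cd_0$ and $M\sqrt{d_0}=\sqrt J$, Lemma C.1 yields

$$\mathcal E\ge cQ^{-8}\sqrt{J/n}\ge c\,Q^{\mu(1-\alpha)/4-12}/\sqrt n.$$

Finally, $Q>\frac12d_*^{1/(\mu+42)}$, and

$$\frac{\mu(1-\alpha)/4-12}{\mu+42}\longrightarrow\frac{1-\alpha}4\qquad(\mu\to\infty).$$

Choose $\mu$ so that this ratio is at least $(1-\kappa)(1-\alpha)/4$. Then $\mathcal E\ge c\sqrt{V^{1-\kappa}/n}$. □

### C.4 Proof of Corollary 1

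Take the environment supplied by Lemma C.1. For fixed $w$ we have $\mathbb E\,\hat{er}(w,\mathbf S)=er(w,\tau)$, so $\mathbb E\inf_w\hat{er}(w,\mathbf S)\le\inf_wer(w,\tau)$. The left side of the claimed inequality is therefore at least the expected excess transfer error, which is at least $b$.

For a uniformly $\gamma$-stable algorithm, exchanging each training episode with an independent test episode bounds the expected generalization gap by $\gamma$ [5]. This gives $\gamma+\epsilon_{\rm opt}\ge b$. □
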